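# Which Comes First, the Sketch or the Stepsize? A Square-Root Law for Det-CGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed gradient descent with a matrix stepsize has two versions: det-CGD1 preconditions the sketched gradient, and det-CGD2 sketches the preconditioned gradient. We ask which order is better when both are tuned optimally. We first prove that their known stepsize conditions are necessary up to an absolute constant, for every sketch and smoothness matrix. We then compare their *prices*, meaning their determinant-normalized communication complexities relative to the uncompressed method. For every sketch, the price of det-CGD1 is at least the square root of the price of det-CGD2. When one coordinate or layer is sent per iteration, an explicit dense stepsize attains this bound within a factor of 4. For minibatch sketches we determine both prices up to constants, and the ranking can reverse. We also characterize when compression is free.

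## 1 Introduction

Many learning problems require minimizing a smooth non-convex function while communicating only part of each gradient. We study

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is differentiable and satisfies two assumptions.

**Assumption 1.** The value $f^{\inf}:=\inf f$ is finite.

**Assumption 2 (Matrix smoothness).** For a given matrix $L\succ0$ and all $x,y$,
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\langle L(x-y),x-y\rangle .$$

Compressed gradient descent (Khirirat et al., 2018) replaces the gradient by a cheaper estimate, such as its product with a random low-rank matrix $S$, called a sketch. Li, Karagulyan and Richtárik (2023a) combined sketches with a matrix stepsize $D$. This gives two methods, det-CGD1 and det-CGD2, which multiply the gradient by $DS$ and $SD$, respectively.

For det-CGD2 they found the best admissible stepsize in closed form. For det-CGD1 they obtained a convex program and evaluated several candidate stepsizes. With the rand-1 sketch, the best choices in their experiments were diagonal, and then the two methods coincide.

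*Does the order matter at the optimum, and by how much?* Comparing upper bounds cannot settle this, so we prove lower bounds for the algorithms themselves.

### 1.1 Related work

The closest work is Li et al. (2023a). Row 6 of their Table 1 uses $D=\gamma L^{-1/2}$, which they show to be incomparable with the diagonal stepsize. Our construction adds a diagonal stepsize to a rescaled version of this one. Their variance-reduced extensions, det-MARINA and det-DASHA (Li et al., 2023b), optimize the stepsize along fixed rays $D=\gamma W$.

Safaryan et al. (2021) introduced compression based on smoothness matrices. Flynn et al. (2024) and Omiya et al. (2026a,b) prove sketch-dependent upper bounds for scalar stepsizes. For diagonal sketches and stepsizes, the conditions below reduce to the expected separable overapproximation of coordinate descent (Qu and Richtárik, 2016). Kovalev et al. (2018) speed up coordinate descent by also sampling spectral directions, whereas we keep the observed coordinates and change only the update.

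The change of variables behind Theorem 3 is borrowed from control theory (Boyd et al., 1994; Sinopoli et al., 2004).

### 1.2 Contributions

- We show that the stepsize conditions of both algorithms are necessary up to an absolute constant, even for the best iterate on convex quadratics (Theorem 1).
- We prove a square-root lower bound for every sketch and characterize free compression (Theorem 2). Up to a factor of 2, the bound survives non-symmetric stepsizes and arbitrary weighted norms (Theorem 3).
- We solve the stepsize problem of det-CGD1 up to a constant for rand-$\tau$, Bernoulli and Haar sketches, with arbitrary $L$ (Theorem 4). For rand-1, the solution can improve on all the rand-1 entries in the table of Li et al. (2023a) by a factor of order $\sqrt d$.
- For heterogeneous clients with a common smoothness matrix, we show that the known guarantee favors det-CGD2 and that its neighborhood term is tight (Proposition 2).

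### 1.3 Preliminaries

We write $\|x\|_W^2=x^\top Wx$ and $|X|=|\det X|^{1/d}$. For $X,Y\succeq0$, the AM–GM and Minkowski inequalities state that

$$\operatorname{tr}(XY)\ge d\,|X||Y|,\qquad |X+Y|\ge|X|+|Y|. \tag{1}$$

For $X,Y\succ0$, the first is an equality exactly when $XY$ is a multiple of $I$. For $X\succ0$, the equation $GLG=X$ has a unique positive definite solution, the geometric mean
$$L^{-1}\#X:=L^{-1/2}(L^{1/2}XL^{1/2})^{1/2}L^{-1/2}.$$

## 2 The algorithms

The two methods are

$$x^{k+1}=x^k-DS^k\nabla f(x^k), \tag{det-CGD1}$$

$$x^{k+1}=x^k-S^kD\nabla f(x^k). \tag{det-CGD2}$$

Both use the same sketch distribution. Unless stated otherwise, $D$ is symmetric positive definite.

**Assumption 3.** The $S^k$ are independent copies of a symmetric matrix $S\succeq0$ with $\mathbb E S=I$ and finite second moments.

The expected number of scalars sent per iteration is $r:=\mathbb E\operatorname{rank}S$. We also define
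$$\Phi(X):=\mathbb E[SXS].$$
This map is linear and order preserving. It satisfies $\operatorname{tr}(X\Phi(Y))=\operatorname{tr}(\Phi(X)Y)$, and $\Phi(X)\succeq X$ for $X\succeq0$.

## 3 Main results

The stepsize conditions for the two methods are

$$\Phi(DLD)\preceq D, \tag{C1}$$

$$D\,\Phi(L)\,D\preceq D. \tag{C2}$$

Theorem 1 of Li et al. (2023a) states that, under Assumptions 1–3 and (C$j$), det-CGD$j$ satisfies

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|_D^2\le\frac{2(f(x^0)-f^{\inf})}{K}. \tag{2}$$

Our first result is a converse. All proofs are in the Appendix.

**Theorem 1.** Fix $j\in\{1,2\}$, $D\succ0$ and $C>0$. Suppose that, for infinitely many $K$, det-CGD$j$ satisfies

$$\min_{0\le k<K}\mathbb E\|\nabla f(x^k)\|_D^2\le\frac{2C(f(x^0)-f^{\inf})}{K} \tag{3}$$

for every $x^0$ and every $f(x)=\frac12x^\top Hx$ with $0\preceq H\preceq L$. Then $D/(500C)$ satisfies (C$j$).

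The proof builds a quadratic on which the mean gradient stays near a prescribed vector for about $K$ iterations. The sketch then keeps injecting noise, which appears in the gradient at every late iterate.

### 3.1 Optimal matrix stepsize

Dividing (2) by $|D|$ gives the weight matrix determinant one. Omitting the factor $2(f(x^0)-f^{\inf})/\varepsilon^2$, the communication complexity is then $r/|D|$. Without compression, its best value is $d|L|$. We define the **price** of det-CGD$j$ as

$$\pi_j:=\min\Big\{\frac{r}{d\,|L|\,|D|}\ :\ D\succ0\text{ satisfies (C}j)\Big\}.$$

By Theorem 1, any guarantee of the form (3) has complexity $rC/|D|\ge\pi_j\,d|L|/500$. Thus $\pi_j$ is the true price of the algorithm up to an absolute constant.

Condition (C2) is equivalent to $D\preceq\Phi(L)^{-1}$, so
$$\pi_2=\frac{r\,|\Phi(L)|}{d\,|L|}.$$

**Theorem 2.** For every $L$ and every sketch,
$$\pi_1\ge\sqrt{\pi_2}\ge1 .$$
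Moreover, the following are equivalent:

- (a) $\pi_1=1$;
- (b) $\pi_2=1$;
- (c) almost surely, $\frac rdS$ is an orthogonal projection that commutes with $L$.

### 3.2 Other stepsizes and other norms

In (2), the same matrix is both the stepsize and the weight of the norm. We now separate these roles. A method **attains** $W\succ0$ on $f$ if
$$\sum_{k\ge0}\mathbb E\|\nabla f(x^k)\|_W^2\le2(f(x^0)-f^{\inf})\quad\text{for all }x^0 .$$
Let $\pi_j^\star$ be the infimum of $r/(d|L||W|)$ over all $D\in\mathbb R^{d\times d}$ and all $W$ that det-CGD$j$ attains on every function satisfying Assumptions 1–2. By (2), $\pi_j^\star\le\pi_j$. Put
$$Q(B):=B+B^\top-\Phi(B^\top LB),\qquad h(Y):=\operatorname{tr}\big(YL^{-1}Y\,\Phi(Y)^{-1}\big).$$

**Theorem 3.** For det-CGD1 and $W\succ0$, the following are equivalent:

- (a) some stepsize in $\mathbb R^{d\times d}$ attains $W$ on every function satisfying Assumptions 1–2;
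- (b) some stepsize in $\mathbb R^{d\times d}$ attains $W$ on the single function $\frac12\|x\|_L^2$;
- (c) $W\preceq Q(B)$ for some $B\in\mathbb R^{d\times d}$.

Furthermore,
$$\pi_1^\star=\frac r{|L|}\max_{Y\succ0}\frac{|Y|}{h(Y)}\ \ge\ \frac12\sqrt{1+\pi_2}.$$

## 4 Leveraging the layer-wise structure

Split the coordinates into $\ell\ge2$ layers. We do not assume that $L$ is block diagonal. Let $\mathcal E(X)$ be the block-diagonal part of $X$. For rotation-invariant sketches, take $\mathcal E(X)=\frac{\operatorname{tr}X}dI$ instead.

**Assumption 4.** With $p=r/d$ and some $\sigma\in[0,1]$, all symmetric $X$ satisfy
$$p\,\Phi(X)=(1-\sigma)X+\sigma\,\mathcal E(X).$$

This holds if each layer is kept with probability $p$ and rescaled by $1/p$, and each pair of layers is kept with probability $p(1-\sigma)$. The main examples are:

- $\tau$ uniformly chosen layers, with $\sigma=\frac{\ell-\tau}{\ell-1}$, which is rand-$\tau$ when $\ell=d$;
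- independent Bernoulli-$q$ layers, with $\sigma=1-q$;
- a rescaled Haar projection of rank $\tau$, with $\sigma=\frac{d(d-\tau)}{(d-1)(d+2)}$ (Flynn et al., 2024).

Let $L_\sigma:=(1-\sigma)L+\sigma\mathcal E(L)$, so that $\pi_2=|L_\sigma|/|L|$. Define
$$\nu:=\min\Big\{\frac{|(1-\sigma)L+\sigma V|}{|L|}\ :\ V=\mathcal E(V)\succeq L_\sigma\Big\}.$$

**Theorem 4.** Under Assumptions 3 and 4,
$$\sqrt{\nu/2}\le\pi_1\le4\sqrt\nu .$$
If $V$ is a minimizer above, the following stepsize satisfies (C1) and has price at most $4\sqrt\nu$:

$$D=\frac p4\Big(V^{-1}+L^{-1}\#\big((1-\sigma)L+\sigma V\big)^{-1}\Big). \tag{4}$$

The second term of (4) makes the determinant large. The first provides enough descent to absorb the noise created by the second.

When $\sigma=1$, the minimizer is $V=\mathcal E(L)$, and we obtain the square-root law.

**Corollary 1.** Suppose one uniformly chosen layer is sent per iteration. Then $\pi_2=|\mathcal E(L)|/|L|$, and:

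1. $\sqrt{\pi_2}\le\pi_1\le\min\{\pi_2,4\sqrt{\pi_2}\}$ and $\frac12\sqrt{\pi_2}\le\pi_1^\star\le\sqrt{\pi_2}$.
2. $\pi_1=\pi_2$ if and only if $2L\succeq\mathcal E(L)$.
3. If $\ell=2$, then $\pi_2^\star=\pi_2$.

By part 3, the separation persists when both methods choose their stepsize and norm freely.

For rand-1 and $L$ with unit diagonal, (4) is simply
$$D=\frac{I+L^{-1/2}}{4d}.$$
To see the size of the gain, take $L=\mathbf 1\mathbf 1^\top+I/d$, for which $|L|=\Theta(1/d)$. Every rand-1 entry in the table of Li et al. (2023a) then has price $\Omega(d)$, while $\pi_1=\Theta(\sqrt d)$.

Larger minibatches can reverse the ranking.

**Corollary 2.** For rand-$\tau$, we have $\sqrt{\pi_2}\le\pi_1\le4\sqrt{\tau\pi_2}$. If $\tau\le d/2$ and $L=I+\mathbf 1\mathbf 1^\top$, then $\pi_2\le2$ and $\pi_1\ge\sqrt{\tau/8}$.

This example conflicts with row 8 of the same table. That row corresponds to $D=\frac\tau d\operatorname{diag}(L)^{-1}$, which satisfies (C1) only if $L_\sigma\preceq\operatorname{diag}(L)$. The two sides have equal traces, so this requires $\tau=1$ or a diagonal $L$.

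*Table 1: Optimal prices, up to absolute constants.*

| Sketch | det-CGD2 | det-CGD1 |
|---|---|---|
| rand-1 | $\lvert\operatorname{diag}L\rvert/\lvert L\rvert$ | $\sqrt{\pi_2}$ |
| one layer | $\lvert\mathcal E(L)\rvert/\lvert L\rvert$ | $\sqrt{\pi_2}$ |
| Haar, rank one | $\operatorname{tr}L/(d\lvert L\rvert)$ | $\sqrt{\pi_2}$ |
| any sketch in Assumption 4 | $\lvert L_\sigma\rvert/\lvert L\rvert$ | $\sqrt\nu$ |

**Compression for free.** Li et al. (2023a) showed that Bernoulli-$q$ layer sampling has price one when $L$ is block diagonal. Theorem 2 gives the converse for $q<1$. Each layer is selected alone with positive probability, so price one forces $L$ to commute with every layer projection.

**Function values.** The gain is also visible without determinants. Let $\kappa_i:=\sqrt{L_{ii}(L^{-1})_{ii}}$ and $\kappa:=\sum_i\kappa_i$. Consider the sketch $S=e_ie_i^\top/p_i$, where $i$ is drawn with probability $p_i>0$.

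**Proposition 1.** Suppose Assumptions 1–2 hold and $\|\nabla f\|_{L^{-1}}^2\ge2\mu(f-f^{\inf})$. With $p_i=\kappa_i/\kappa$ and $D=\frac12\big(\operatorname{Diag}(p_i/L_{ii})+L^{-1}/\kappa\big)$, det-CGD1 satisfies
$$\mathbb Ef(x^k)-f^{\inf}\le(1-\mu/\kappa)^k(f(x^0)-f^{\inf}).$$
Conversely, take $f=\frac12\|x\|_L^2$, for which $\mu=1$. If any probabilities and any $D\in\mathbb R^{d\times d}$ give $\mathbb Ef(x^k)\le(1-\rho)^kf(x^0)$ for all $k$ and $x^0$, then $\rho\le2/(d+\kappa)$. If $D$ is diagonal, then $\rho\le1/\sum_i\kappa_i^2$.

## 5 Distributed setting

Let $f=\frac1n\sum_if_i$, where each $f_i$ satisfies Assumptions 1–2 with the same $L$. The server averages the updates $DS_i^k\nabla f_i(x^k)$, or $S_i^kD\nabla f_i(x^k)$, computed with independent sketches. Put
$$\Psi(X):=\Phi(X)-X,\qquad N_1:=\Psi(DLD),\qquad N_2:=D\Psi(L)D,$$
$$\lambda_j(D):=\lambda_{\max}(L^{1/2}N_jL^{1/2}),\qquad \Delta^{\inf}:=f^{\inf}-\tfrac1n\textstyle\sum_if_i^{\inf}.$$
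For $D\preceq L^{-1}$, Theorems 3 and 4 of Li et al. (2023a) give
$$\min_{k<K}\mathbb E\|\nabla f(x^k)\|_D^2\le\frac{2(1+\lambda_j(D)/n)^K(f(x^0)-f^{\inf})}K+\frac{2\lambda_j(D)\Delta^{\inf}}n .$$
After rescaling $D$, the resulting iteration bound for small $\varepsilon$ is proportional to $\lambda_j(D)/(n|D|^2\varepsilon^4)$.

**Proposition 2.**

1. Suppose $\Psi(L)\succ0$. Then $\lambda_j(D)/|D|^2\ge|L||\Psi(L)|$ for both $j$ and all $D\succ0$. Equality holds for $j=2$ and $D=\Psi(L)^{-1}\#L^{-1}$.
2. For even $n$, any $D\succ0$ and any prescribed $\Delta^{\inf}>0$, there are convex quadratic components for which
$$\limsup_{k\to\infty}\mathbb E\|\nabla f(x^k)\|_D^2\ge\lambda_j(D)\Delta^{\inf}/n .$$

In this regime, the optimized guarantee of det-CGD2 is therefore never worse than that of det-CGD1. The neighborhood term is tight within a factor of 2.

## 6 Conclusion

### 6.1 Limitations

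Our lower bounds concern one fixed matrix placed on one side of the sketch. They do not cover methods with memory or with matrices on both sides. For example, with uniform layer sampling, the sparsifier of Safaryan et al. (2021) followed by the stepsize $pL^{-1}$ has price one.

The gains are in weighted norms and function values. By Theorem 3 and Lemma 1 below, det-CGD1 can attain the Euclidean weight $\rho I$ only if $\rho\le r/\operatorname{tr}L$. For $r=1$, coordinate descent with importance sampling already achieves this. Finally, (4) requires a matrix square root, and the constant 500 is not optimized.

### 6.2 Future work

We determined $\pi_2^\star$ only for sampling one of two layers, and its general value remains open. It would also be useful to know whether the square-root law has an analogue for det-MARINA and det-DASHA.

# Appendix

## A Single node case

We use two lemmas, proved in Appendix D.

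**Lemma 1.** Let $\Pi_S$ be the orthogonal projection onto the range of $L^{1/2}S$. For every $B$,
$$\operatorname{tr}(LQ(B))=r-\mathbb E\|L^{1/2}BSL^{1/2}-\Pi_S\|_F^2\le r .$$
For $B=\Phi(L)^{-1}$, the left side equals $\operatorname{tr}(L\Phi(L)^{-1})$.

**Lemma 2.** Let $N=DS$ or $N=SD$, with $D\in\mathbb R^{d\times d}$. If the corresponding method attains $W$ on $\frac12\|x\|_L^2$, then some $0\prec P\preceq L^{-1}$ satisfies
$$W=PLD+D^\top LP-\mathbb E[N^\top LPLN].$$

### A.1 Proof of Theorem 1

Change variables to $y=L^{1/2}x$. Let $M=L^{1/2}DSL^{1/2}$ if $j=1$, and $M=L^{1/2}SDL^{1/2}$ if $j=2$. In both cases $A:=\mathbb EM=L^{1/2}DL^{1/2}\succ0$, and (C$j$) reads $\mathbb E[M^\top M]\preceq A$.

For a Hessian $0\preceq H\preceq I$ in the new variables, the gradients $g^k=Hy^k$ obey

$$g^{k+1}=(I-HM^k)g^k, \tag{5}$$

where the $M^k$ are independent copies of $M$. The hypothesis becomes

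$$\min_{k<K}\mathbb E\|g^k\|_A^2\le C\langle y^0,g^0\rangle/K . \tag{6}$$

All limits in $K$ are taken along values for which (6) holds. Set $c=8\mathrm eC$. We prove $\mathbb E[M^\top M]\preceq22cA$, which suffices because $176\,\mathrm e<500$.

**Step 1: the top eigenvector.** Let $Au=\lambda u$, where $\|u\|=1$ and $\lambda=\lambda_{\max}(A)$. For $H=\delta uu^\top$ with $0<\delta\le1$, and $y^0=u$, we have
$$\mathbb E\|g^k\|_A^2=\lambda\delta^2\rho_\delta^k,\qquad\rho_\delta:=\mathbb E(1-\delta\langle u,Mu\rangle)^2\ge(1-\delta\lambda)^2 .$$
For $\delta=1$, (6) forces $\rho_1<1$. Hence

$$\mathbb E\langle u,Mu\rangle^2<2\lambda\qquad\text{and}\qquad\lambda<2. \tag{7}$$

For $\delta=1/(2\lambda K)$ and $K\to\infty$, (6) gives $C\ge1/(2\mathrm e)$, so $c\ge4$. This settles $d=1$. Assume $d\ge2$ from now on.

**Step 2: holding the mean gradient in place.** For $g\ne0$, let $\Pi_g$ be the orthogonal projection onto $(Ag)^\perp$. Steps 2 and 3 prove that

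$$\mathbb E\|\Pi_gMg\|^2\le(c-4)\|g\|_A^2 . \tag{8}$$

Normalize $\|g\|_A=1$ and put
$$H_\delta=\tfrac12\Pi_g+\delta gg^\top .$$
Since $\langle g,Ag\rangle\neq0$, we have $0\prec H_\delta\preceq I$ for small $\delta>0$. For $\delta\ge0$, let $q_{m,\delta}(v)$ be the value of $\mathbb E\|g^m\|_A^2$ when (5) runs with $H=H_\delta$ from $g^0=v$. This is a positive semidefinite quadratic form in $v$ and a polynomial in $\delta$.

The matrix $H_\delta A$ is self-adjoint in the $A$-inner product, and $H_\delta Ag=\delta g$. As $\delta\to0$, its largest eigenvalue $\mu_\delta$ tends to some $\mu_0\in(0,\lambda/2]\subset(0,1)$. For small $\delta$, it therefore has an eigenvector $w$ with eigenvalue $\mu_\delta\in(\delta,1)$, $\|w\|_A=1$ and $\langle w,Ag\rangle=0$.

Fix $m\ge1$ and $t>0$. Choose the sign of $w$ so that the bilinear form of $q_{m,\delta}$ is nonnegative at $(g,w)$. Start from $g^0=g+tw$, that is, from $y^0=Ag/\delta+tAw/\mu_\delta$. Then
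$$\langle y^0,g^0\rangle=\frac1\delta+\frac{t^2}{\mu_\delta},\qquad\mathbb Eg^k=(1-\delta)^kg+t(1-\mu_\delta)^kw .$$
For $k<m$, Jensen's inequality gives $\mathbb E\|g^k\|_A^2\ge t^2(1-\mu_\delta)^{2m}$. For $m\le k<K$, the Markov property, Jensen's inequality and the choice of sign give
$$\mathbb E\|g^k\|_A^2=\mathbb E\,q_{m,\delta}(g^{k-m})\ge q_{m,\delta}(\mathbb Eg^{k-m})\ge(1-\delta)^{2K}q_{m,\delta}(g).$$
Insert these bounds in (6), take $\delta=1/(2K)$ and let $K\to\infty$. We obtain
$$\min\{t^2(1-\mu_0)^{2m},\ \mathrm e^{-1}q_{m,0}(g)\}\le2C.$$
Since $t$ is arbitrary, $q_{m,0}(g)\le c/4$ for every $m$.

**Step 3: accumulating the noise.** Write $q_m=q_{m,0}$ and $\xi=\frac12\Pi_gMg$. Then $\mathbb E\xi=\frac12\Pi_gAg=0$. Conditioning on the first step gives
$$q_{m+1}(g)=\mathbb E\,q_m(g-\xi)=q_m(g)+\mathbb E\,q_m(\xi).$$
As $q_0(g)=1$, it follows that $\sum_{m\ge0}\mathbb E\,q_m(\xi)\le c/4-1$.

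With $H=H_0$, recursion (5) preserves the range of $\Pi_g$. For $v$ in this range,
$$\mathbb E\|v-\tfrac12\Pi_gMv\|^2\ge\|v\|^2-\|v\|_A^2 .$$
Summing along an independent trajectory started at $\xi$ yields
$$\mathbb E\|\xi\|^2\le\sum_{i<m}\mathbb E\,q_i(\xi)+\frac{\mathbb E\,q_m(\xi)}{\lambda_{\min}(A)} .$$
The last term tends to zero because the series converges. Thus $\mathbb E\|\xi\|^2\le c/4-1$, which is (8).

**Step 4: the missing direction.** Put $\bar u=u/\sqrt\lambda$, so that $\|\bar u\|_A=1$ and $\Pi_{\bar u}=I-uu^\top$. By (7) and (8), $\mathbb E\|M\bar u\|^2\le c$.

Let $g\perp u$ with $\|g\|_A=1$. Define
$$a=\frac{Ag}{\|Ag\|},\qquad s=\frac{\|Ag\|}{\sqrt\lambda}\le1,\qquad z=a-su .$$
Then $a\perp u$, $\|z\|\le\sqrt2$, $z\perp A(g+\bar u)$ and $\|g+\bar u\|_A^2=2$. We decompose
$$\langle a,Mg\rangle=\langle z,M(g+\bar u)\rangle-\langle z,M\bar u\rangle+s\langle u,Mg\rangle .$$
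The root mean squares of the three terms are at most $2\sqrt c$, $\sqrt{2c}$ and $\sqrt c$. The first bound uses (8) at $g+\bar u$, and the third uses (8) at $g$. Therefore
$$\mathbb E\|Mg\|^2=\mathbb E\|\Pi_gMg\|^2+\mathbb E\langle a,Mg\rangle^2\le c+(3+\sqrt2)^2c\le21c .$$
Every vector can be written as $v=\alpha g+\beta\bar u$ with such a $g$, and then $\|v\|_A^2=\alpha^2+\beta^2$. Hence
$$\mathbb E\|Mv\|^2\le c\big(\sqrt{21}\,|\alpha|+|\beta|\big)^2\le22c\|v\|_A^2 .\qquad∎$$

### A.2 Proof of Theorem 2

By (1) and Lemma 1,

$$d|L|/|\Phi(L)|\le\operatorname{tr}(L\Phi(L)^{-1})\le r, \tag{9}$$

so $\pi_2\ge1$. If $D$ satisfies (C1), then $\Phi(DLD)\preceq D\preceq Q(D)$. Lemma 1 gives

$$\operatorname{tr}(\Phi(L)DLD)=\operatorname{tr}(L\Phi(DLD))\le r . \tag{10}$$

By (1), $d|\Phi(L)||L||D|^2\le r$. This rearranges to $\pi_1^2\ge\pi_2$. In particular, (a) implies (b).

Under (b), both inequalities in (9) are equalities. The first gives $\Phi(L)^{-1}=\frac rdL^{-1}$. By Lemma 1, the second then gives $\frac rdL^{-1/2}SL^{1/2}=\Pi_S$ almost surely. Symmetry of $\Pi_S$ implies $SL=LS$, so $\frac rdS=\Pi_S$. This is (c).

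Under (c), $\Phi(L^{-1})=\mathbb E[S^2]L^{-1}=\frac drL^{-1}$. Hence $D=\frac rdL^{-1}$ satisfies (C1), which proves (a). ∎

### A.3 Proof of Theorem 3

**Equivalence.** With stepsize $B$, Assumption 2 gives

$$\mathbb E[f(x^{k+1})\mid x^k]\le f(x^k)-\tfrac12\nabla f(x^k)^\top Q(B)\nabla f(x^k), \tag{11}$$

with equality for $f=\frac12\|x\|_L^2$. Telescoping shows that (c) implies (a), and (a) clearly implies (b).

Assume (b) holds with stepsize $D$. Take $P$ from Lemma 2 and put $B=PLD$. Since $P^{-1}\succeq L$,
$$W=B+B^\top-\Phi(B^\top P^{-1}B)\preceq Q(B).$$

**The formula.** For $Y\succ0$, completing the square gives

$$\operatorname{tr}(YQ(B))=h(Y)-\big\|L^{1/2}B\Phi(Y)^{1/2}-L^{-1/2}Y\Phi(Y)^{-1/2}\big\|_F^2 . \tag{12}$$

By (1), every attainable $W$ therefore satisfies $d|Y||W|\le h(Y)$.

The set $\{B:Q(B)\succeq0\}$ is compact, because its elements satisfy $B^\top LB\preceq B+B^\top$. Also $Q(tI)\succ0$ for small $t>0$. So $\det Q(B)$ has a maximizer $B_*$ on this set, and $Q(B_*)\succ0$.

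Let $Y=Q(B_*)^{-1}$. The gradient of $\log\det Q(B)$ vanishes at $B_*$, where it equals the gradient of the concave quadratic (12). Thus $B_*$ maximizes (12), and $h(Y)=d=d|Y||Q(B_*)|$. This proves the formula.

**The lower bound.** Take $Y=L\#\big(L+\frac rd\Phi(L)\big)$. Then $YL^{-1}Y=L+\frac rd\Phi(L)$ and $Y\succeq L$. Since $\Phi(Y)^{-1}\preceq\Phi(L)^{-1}$, (9) gives $h(Y)\le2r$. By (1),
$$|Y|^2=|L|\,\big|L+\tfrac rd\Phi(L)\big|\ge|L|^2(1+\pi_2).$$
Substituting these two bounds in the formula completes the proof. ∎

## B Layer-wise case

Call $V$ *structured* if $V=\mathcal E(V)$. Structured matrices are closed under inversion, and $\mathcal E(VXV')=V\mathcal E(X)V'$ for structured $V,V'$. The map $\mathcal E$ is order preserving and self-adjoint for the trace inner product.

### B.1 Proof of Theorem 4

**Upper bound.** Put $U=(1-\sigma)L+\sigma V$, $G=L^{-1}\#U^{-1}$ and $F=V^{-1}+G$. Then
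$$FLF\preceq2V^{-1}LV^{-1}+2U^{-1}.$$
For the first term, $p\Phi(V^{-1}LV^{-1})=V^{-1}L_\sigma V^{-1}\preceq V^{-1}$.

For the second, $\sigma U^{-1}\preceq V^{-1}$ implies $\sigma\mathcal E(U^{-1})\preceq V^{-1}$. Moreover, $\tilde G=L^{1/2}GL^{1/2}$ satisfies
$$(1-\sigma)\tilde G^2=(1-\sigma)L^{1/2}U^{-1}L^{1/2}\preceq I.$$
Comparing eigenvalues gives $(1-\sigma)\tilde G^2\preceq\sqrt{1-\sigma}\,\tilde G$, that is, $(1-\sigma)U^{-1}\preceq\sqrt{1-\sigma}\,G$. Altogether,

$$p\,\Phi(FLF)\preceq4V^{-1}+2\sqrt{1-\sigma}\,G . \tag{13}$$

The right side is at most $4F$, so $D=pF/4$ satisfies (C1). Finally, $|D|\ge p|G|/4=p/(4\sqrt{|L||U|})$. The price $p/(|L||D|)$ is therefore at most $4\sqrt\nu$.

**Lower bound.** If $\sigma=0$, then $\nu=1$ and Theorem 2 applies. Otherwise, let $D$ satisfy (C1), and put $X=DLD$ and $\Lambda=\sigma p^{-2}\mathcal E(X)\succ0$. Condition (C1) reads
$$(1-\sigma)p^{-2}X+\Lambda\preceq D/p .$$
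Keeping each term on the left in turn gives $(1-\sigma)L\preceq pD^{-1}\preceq\Lambda^{-1}$. So $V=\Lambda^{-1}+\sigma\mathcal E(L)$ is structured and $V\succeq L_\sigma$. For this $V$,
$$U:=(1-\sigma)L+\sigma V\preceq L_\sigma+\sigma\Lambda^{-1}.$$
By (10), $\operatorname{tr}(XL_\sigma)\le pr=p^2d$. Also $\sigma\operatorname{tr}(X\Lambda^{-1})=\sigma\operatorname{tr}(\mathcal E(X)\Lambda^{-1})=p^2d$. Hence (1) gives $|D|^2|L||U|\le2p^2$, and
$$\Big(\frac p{|L||D|}\Big)^2\ge\frac{|U|}{2|L|}\ge\frac\nu2 .\qquad∎$$

For the rank-one Haar entry of Table 1, let $\bar\lambda=\operatorname{tr}L/d$. Then $L_\sigma=(2L+d\bar\lambda I)/(d+2)$ lies between $\frac12\bar\lambda I$ and $3\bar\lambda I$. So $\pi_2$ and $\nu$ are both of order $\bar\lambda/|L|$.

### B.2 Proof of Corollary 1

**Part 1.** Here $\sigma=1$ and $\nu=\pi_2$. The stepsize $p\mathcal E(L)^{-1}$ satisfies (C1), so $\pi_1\le\pi_2$. By (13),
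$$Q(pF/2)\succeq pF-pV^{-1}=pG.$$
Hence $\pi_1^\star\le1/(|L||G|)=\sqrt{\pi_2}$. The other bounds follow from Theorems 2–4.

**Part 2.** Let $T=\mathcal E(L)^{1/2}$, and replace $L$ by $T^{-1}LT^{-1}$ and $D$ by $TDT/p$. Now $\mathcal E(L)=I$ and (C1) reads $\mathcal E(DLD)\preceq D$. The equality $\pi_1=\pi_2$ means that every feasible $D$ has $|D|\le1$.

Suppose $2L\succeq I$. Taking the trace of the constraint against $2L-I$ gives $\operatorname{tr}(DLD)\le2\operatorname{tr}(LD)-\operatorname{tr}D$. Thus
$$\operatorname{tr}D\le\operatorname{tr}L-\operatorname{tr}\big((D-I)L(D-I)\big)\le d,$$
and $|D|\le1$.

Otherwise, some $Z\succ0$ has $\operatorname{tr}Z>2\operatorname{tr}(ZL)$. Let $X=Z-\mathcal E(ZL+LZ)$ and $D=I+tX$. Then $\operatorname{tr}X>0$ and
$$D-\mathcal E(DLD)=tZ-t^2\mathcal E(XLX).$$
For small $t>0$, this $D$ is feasible and $|D|>1$.

**Part 3.** Suppose det-CGD2 attains $W$ on $\frac12\|x\|_L^2$. Take $P$ from Lemma 2 and set $R=LPL\preceq L$. Completing the square,
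$$W=L^{-1}RD+D^\top RL^{-1}-D^\top\Phi(R)D\preceq L^{-1}R\,\Phi(R)^{-1}RL^{-1}.$$
For two layers, $\Phi=2\mathcal E$, and the Schur complement formula gives
$$\frac{(\det R)^2}{\det\mathcal E(R)}=\frac1{\det\mathcal E(R^{-1})}.$$
The right side is increasing in $R$, so it is largest at $R=L$. Therefore $|W|\le1/|\Phi(L)|$, which means $\pi_2^\star\ge\pi_2$. ∎

### B.3 Proof of Corollary 2

Since $L\preceq d\operatorname{diag}(L)$ and $(1-\sigma)d+\sigma=\tau$, the matrix $V=\tau\operatorname{diag}(L)$ satisfies $V\succeq L_\sigma$. Also $(1-\sigma)L+\sigma V\preceq\tau L_\sigma$. Thus $\nu\le\tau\pi_2$, and Theorems 2 and 4 give the first claim.

For $L=I+\mathbf 1\mathbf 1^\top$, we have $1\le|L|\le2$ and $|L_\sigma|\le\operatorname{tr}(L_\sigma)/d=2$. So $\pi_2\le2$. Moreover, $L_\sigma\mathbf 1=(\tau+1)\mathbf 1$. Every diagonal $V\succeq L_\sigma$ therefore satisfies
$$\operatorname{tr}V^{-1}=\mathbf 1^\top V^{-1}\mathbf 1\le\mathbf 1^\top L_\sigma^{-1}\mathbf 1=\frac d{\tau+1},$$
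so $|V|\ge\tau+1$. For $\tau\le d/2$ we have $\sigma\ge\frac12$, and hence $\nu\ge\tau/4$. Theorem 4 completes the proof. ∎

### B.4 Proof of Proposition 1

Here $\Phi(X)=\operatorname{Diag}(X_{ii}/p_i)$. For the stated probabilities, $(L^{-1})_{ii}/\kappa^2=p_i^2/L_{ii}$. Therefore
$$(DLD)_{ii}\le\tfrac12\big(p_i^2/L_{ii}+(L^{-1})_{ii}/\kappa^2\big)=p_i^2/L_{ii}.$$
It follows that $Q(D)\succeq L^{-1}/\kappa$, and (11) gives the rate.

For the converse, (11) is an equality, so the bound at $k=1$ implies $Q(D)\succeq\rho L^{-1}$. Take
$$Y=L+\operatorname{Diag}\Big(\sqrt{L_{ii}/(L^{-1})_{ii}}\Big).$$
Then $(YL^{-1}Y)_{ii}=2Y_{ii}$, so $h(Y)=2\sum_ip_i=2$. Also $\operatorname{tr}(YL^{-1})=d+\kappa$. By (12), $\rho(d+\kappa)\le2$.

If $D$ is diagonal, then
$$\rho(L^{-1})_{ii}\le Q(D)_{ii}=2D_{ii}-D_{ii}^2L_{ii}/p_i\le p_i/L_{ii}.$$
Summing $\rho\kappa_i^2\le p_i$ over $i$ proves the last claim. ∎

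## C Distributed case

### C.1 Proof of Proposition 2

**Part 1.** For both values of $j$, (1) gives
$$d\,\lambda_j(D)\ge\operatorname{tr}(LN_j)=\operatorname{tr}(\Psi(L)DLD)\ge d\,|\Psi(L)||L||D|^2 .$$
If $D\Psi(L)D=L^{-1}$, then $\lambda_2(D)=1$ and $|D|^{-2}=|L||\Psi(L)|$.

**Part 2.** Let $f_i(x)=\frac12\|x\|_L^2+(-1)^i\langle b,x\rangle$. Then $f=\frac12\|x\|_L^2$ and $\Delta^{\inf}=\frac12\|b\|_{L^{-1}}^2$. Choose $b$ with the prescribed norm and with $\|b\|_{N_j}^2=\lambda_j(D)\|b\|_{L^{-1}}^2$. Write $g^k=Lx^k$. Independence of the sketches gives
$$\begin{aligned}\mathbb E\big[\|x^{k+1}\|_L^2\mid x^k\big]&=\|x^k-Dg^k\|_L^2+\frac1{n^2}\sum_{i=1}^n\|g^k+(-1)^ib\|_{N_j}^2\\&\ge\|x^k\|_L^2-2\|g^k\|_D^2+\frac{2\lambda_j(D)\Delta^{\inf}}n .\end{aligned}$$
If the claimed bound failed, then $\mathbb E\|x^k\|_L^2\to\infty$. Since $LDL\succ0$, this would force $\mathbb E\|g^k\|_D^2\to\infty$, a contradiction. ∎

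## D Proofs of technical lemmas

### D.1 Proof of Lemma 1

Let $M=L^{1/2}BSL^{1/2}$. Then $M\Pi_S=M$ and $\operatorname{tr}\Pi_S=\operatorname{rank}S$, so
$$\|M-\Pi_S\|_F^2=\|M\|_F^2-2\operatorname{tr}M+\operatorname{rank}S .$$
Take expectations, using $\mathbb E\operatorname{tr}M=\operatorname{tr}(LB)$ and $\mathbb E\|M\|_F^2=\operatorname{tr}(L\Phi(B^\top LB))$. This gives the identity.

For $B=\Phi(L)^{-1}$, we have $\operatorname{tr}(L\Phi(BLB))=\operatorname{tr}(\Phi(L)BLB)=\operatorname{tr}(LB)$. Hence $\operatorname{tr}(LQ(B))=\operatorname{tr}(LB)$. ∎

### D.2 Proof of Lemma 2

The gradients obey $g^{k+1}=(I-LN^k)g^k$, where the $N^k$ are independent copies of $N$. Also $2f(x^0)=\|g^0\|_{L^{-1}}^2$.

The series $\sum_k\mathbb E\|g^k\|_W^2$ is a sum of positive semidefinite quadratic forms in $g^0$, bounded by $\|g^0\|_{L^{-1}}^2$. It therefore equals $\|g^0\|_P^2$ for some $W\preceq P\preceq L^{-1}$. Conditioning on the first step gives
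$$P=W+\mathbb E\big[(I-LN)^\top P(I-LN)\big].$$
Expanding and using $\mathbb EN=D$ proves the lemma. ∎
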